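\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\po}{\mathcal P_\Omega}
\newcommand{\inr}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\cov}{cov}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Verifying exact reconstruction in matrix completion: reweighting and sums of squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An incoherent $n\times n$ matrix of rank $r$ can be recovered from about $nr\log n$ random entries. We ask how many entries are needed to \emph{prove}, from the data, that no other matrix of rank at most $r$ fits them. We first give a deterministic polynomial-time test that excludes every real competitor, whatever its size or coherence. With high probability, the test accepts a matrix of coherence $\mu$ from $Cn(\mu^2r^2+\mu r\log n)$ random entries, and any matrix with non-zero $r\times r$ minors from $Cn(r^2+r\log n)$ entries. We then prove a lower bound of the same order for the sum-of-squares hierarchy. If $\log n\le r\le n^{1/25}$ and at most $nr^2/20$ random entries are observed on average, then, with high probability and for all observed values, no sum-of-squares proof of degree $n/r^{23}$ determines a single missing entry or excludes a completion of rank $r-1$. This bound is unconditional, but concerns this proof system only. For almost every matrix of bounded coherence, uniqueness itself holds with high probability from $Cnr\log n$ entries.
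\end{abstract}

\section{Introduction}

In matrix completion one observes a few entries of a low rank matrix and wants the others. When the entries are drawn at random and the matrix is incoherent, nuclear norm minimization finds them from an almost minimal number of observations \cite{CR,Chen,Yan}. Both assumptions describe how the data were produced, so a user who holds only the data cannot check them. If a solver returns a matrix of rank $r$ that fits every observation, can this user be sure that it is the only one?

Ga\"iffas and Lecu\'e raise this question for sparse vectors in their study of weighted algorithms \cite[Section~2.4]{GL}. They answer it with a test based on reweighted basis pursuit, which is valid when the sensing matrix is injective on sparse vectors. They then carry reweighting over to matrix completion as a way of computing solutions, but give no test there. This paper studies the missing test. We show that reweighting, applied to the unknown competitor, yields a certificate of uniqueness from about $nr^2$ entries when $r\ge\log n$ and the coherence is bounded. We also show that, for $\log n\le r\le n^{1/25}$, sum-of-squares proofs of polynomially large degree cannot do with fewer than a constant times $nr^2$ entries. In a wide range of sample sizes, a convex program therefore finds the unique solution of the rank minimization problem, while far larger convex programs cannot prove that it did.

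\section{Verification by reweighting}
\label{sec:upper}

Let $A_0\in\R^{n\times n}$ have rank $r\ge1$, let $\Omega\subset\{1,\dots,n\}^2$ be the set of observed positions, and let $\po$ replace the other entries by zero. We say that $A_0$ is \emph{determined by} $\Omega$ if
\begin{equation}
\label{eq:unique}
\rank B\le r\ \text{ and }\ \po(B)=\po(A_0)\quad\Longrightarrow\quad B=A_0
\end{equation}
for every real matrix $B$. Equivalently, $A_0$ is the unique completion of minimal rank. A \emph{random pattern of rate $p$} contains each position independently with probability $p$. We write $|x|_2$ for the Euclidean norm, $\norm A$ for the operator norm and $\norm A_2$ for the Frobenius norm. For a subspace $F\subset\R^n$, $\Pi_F$ is the orthogonal projection onto $F$, and the numbers $\ell_i(F)=(\Pi_F)_{ii}$ are its leverage scores. The letters $C,c_1$ denote positive absolute constants.

Several lines of work come close to~\eqref{eq:unique}. A dual certificate \cite{CR} shows that $A_0$ has the smallest nuclear norm, which does not exclude a competitor of the same rank and a larger norm. This also applies to the theorem of Bhojanapalli and Jain \cite{BJ}, who obtain nuclear norm recovery from $O(\mu^2r^2n)$ entries under a spectral gap and an incoherence condition. Kelner et al.\ \cite{KLLST} complete most of an arbitrary low rank matrix, with a guarantee that relies on random sampling. The tests of rigidity theory \cite{SC,KTT} are valid for generic matrices, but do not tell whether a given matrix is generic. One can fill entries rigorously using $(r+1)\times(r+1)$ minors with one unknown \cite{KTT}, but a random pattern with $n^{2-2/r}$ entries typically has no such minor. Branch-and-bound methods \cite{BCLP} give proofs of optimality, without a polynomial bound on the running time.

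\subsection{A deterministic certificate}

Choose invertible diagonal matrices of weights $D_1,D_2$; the identity is allowed. Let $U$ and $V$ be the column and row spaces of $D_1A_0D_2$. Define the weighted coherence $\mu\ge1$ by
\[
\frac{\mu r}{n}=\max_i\max\big(\ell_i(U),\ell_i(V)\big).
\]
Let $\Omega_j$ be the set of rows observed in column $j$, and $\Omega^i$ the set of columns observed in row $i$. Given $0<p\le1$, put $W_{ij}=\mathbf 1_{(i,j)\in\Omega}-p$. We consider the conditions
\begin{align*}
(V1)\qquad&|f_{\Omega_j}|_2^2\ge\tfrac p2|f|_2^2\ \text{ and }\ |g_{\Omega^i}|_2^2\ge\tfrac p2|g|_2^2
\quad\text{for all }i,j,\ f\in U,\ g\in V,\\
(V2)\qquad&\norm W\le\frac{pn}{110\,\mu r}.
\end{align*}

\begin{theorem}
\label{thm:cert}
Let $\Omega$ be any pattern and $A_0$ any matrix of rank $r$. If $(V1)$ and $(V2)$ hold for some weights and some $p$, then $A_0$ is determined by $\Omega$.
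\end{theorem}

The two conditions say that $2n+1$ explicit matrices are positive semidefinite. When $A_0$, $p$ and the weights are rational, so are these matrices, and the test runs in polynomial time in exact arithmetic. It can be applied to the output of any solver, and nothing is assumed about the way $\Omega$ was chosen.

The difficulty is that a competitor $B$ can be arbitrarily coherent, while a spectral bound such as $(V2)$ only controls incoherent subspaces. However, multiplying the rows of $B-A_0$ by weights preserves its zeros, and well chosen weights restore incoherence. Rescaling before a spectral estimate is an idea of Forster \cite{Forster}, see also \cite{BDWY}, and our weights are a variant of those of Cohen et al.\ \cite{Cohen}. One reweighting shows that $B-A_0$ is supported on few rows and columns. To remove these as well, without losing further powers of $r$, we compare the reweighted space with $U$. This shows that any non-empty set of rows and columns covering $B-A_0$ can be replaced by a smaller one.

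\subsection{Random patterns}

\begin{theorem}
\label{thm:random}
Fix a matrix $A_0$ of rank $r$ and weights for which its coherence is $\mu$. If $\Omega$ is a random pattern of rate $p$ with
\[
pn\ge C(\mu^2r^2+\mu r\log n),
\]
then $(V1)$ and $(V2)$ hold with probability at least $1-n^{-10}$.
\end{theorem}

Suppose that all the $r\times r$ minors of $A_0$ are non-zero. Forster's theorem \cite{Forster} states that if $n$ vectors $g_i\in\R^r$ are such that any $r$ of them are independent, then there is an invertible $K$ with $\sum_i (Kg_i)(Kg_i)^\top/|Kg_i|_2^2=(n/r)I$. Applied to the rows of each factor of $A_0$, it provides weights $1/|Kg_i|_2$ for which $\mu=1$. Weights with $\mu\le2$ can be computed in polynomial time \cite{DTK}. For every such matrix, however coherent, the test accepts with high probability from $Cn(r^2+r\log n)$ entries.

\subsection{Uniqueness holds much earlier}

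The term $r^2$ is not needed for~\eqref{eq:unique} to be true. In the next statement the weights are the identity, and ``almost every'' refers to the volume measure on the manifold of rank $r$ matrices.

\begin{proposition}
\label{prop:generic}
For almost every $A_0$ of rank $r$, a random pattern with $pn\ge C\mu r\log n$ determines $A_0$ with probability at least $1-n^{-10}$.
\end{proposition}

The proof uses the stress criterion of Connelly \cite{Connelly}, which was brought to matrix completion in \cite{SC,KTT}. It gives no efficient way to decide whether a particular matrix lies in the exceptional set.

\section{A lower bound for sum-of-squares proofs}
\label{sec:lower}

Can a stronger method close the gap between Theorem~\ref{thm:random} and Proposition~\ref{prop:generic}? A completion of rank at most $s$ of data $Y\in\R^\Omega$ is a solution of the quadratic system
\begin{equation}
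\label{eq:system}
\inr{u_i,v_j}=Y_{ij}\quad\text{for }(i,j)\in\Omega,\qquad u_1,\dots,u_n,v_1,\dots,v_n\in\R^s .
\end{equation}
The standard general method for proving statements about such systems is the sum-of-squares hierarchy. A \emph{refutation of degree $D$} of equations $f_e=0$ is a polynomial identity $-1=\sum_a g_a^2+\sum_e q_ef_e$ in which every term has degree at most $D$. Searching for one is a semidefinite program of size $n^{O(D)}$. To prove that $A_0$ has minimal rank is to refute~\eqref{eq:system} with $s=r-1$. To exclude a value $z$ for a missing entry is to refute it with $s=r$ and one more equation. No refutation exists if there is a \emph{pseudo-solution of degree $D$}, namely a linear form $L$ on polynomials of degree at most $D$ such that
\[
L(1)=1,\qquad L(g^2)\ge0,\qquad L(qf_e)=0
\]
whenever the arguments have degree at most $D$.

In rank one, Cosse and Demanet \cite{CD} show that the second level of the hierarchy recovers a matrix with non-zero entries whenever the pattern determines it. For higher ranks, completion is hard in the worst case \cite{HMRW}, but the hard instances are specially constructed. In compressed sensing, certifying the restricted isometry property requires a number of rows quadratic in the sparsity, under planted subgraph hypotheses \cite{WBP}. The next result is of the latter kind, and uses no hypothesis. To our knowledge, it is the first lower bound on the verification of a completion from a random pattern that is stronger than the bounds for recovery.

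\subsection{The main lower bound}

\begin{theorem}
\label{thm:sos}
Let $\log n\le r\le n^{1/25}$, and let $\Omega$ be a random pattern of rate $p$ with $pn\le r^2/20$. With probability tending to one as $n\to\infty$, the following systems have pseudo-solutions of degree $\lfloor n/r^{23}\rfloor$, simultaneously for all $Y\in\R^\Omega$:
\begin{enumerate}
\item the system~\eqref{eq:system} with $s=r-1$;
\item the system~\eqref{eq:system} with $s=r$, together with the equation $\inr{u_{i_0},v_{j_0}}=z$, for any $(i_0,j_0)\notin\Omega$ and any $z\in\R$.
\end{enumerate}
\end{theorem}

For polylogarithmic ranks the degree is $n^{1-o(1)}$. We have not optimized the exponents $23$ and $25$.

Consider the model of the simulations in \cite{GL}, where $A_0$ is a product of two independent standard Gaussian factors, and take $\log n\le r\le n^{1/25}$. Its coherence is bounded with high probability \cite[Lemma~2.2]{CR}. When the expected number of entries lies between $Cnr\log n$ and $nr^2/20$, then with high probability nuclear norm minimization returns $A_0$ \cite{Yan} and $A_0$ is the only completion of rank at most $r$, but no proof of degree $n/r^{23}$ excludes any value of any missing entry. From $Cnr^2$ entries on, the test of Theorem~\ref{thm:cert} certifies the whole matrix.

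\begin{remark}
\label{rem:bounded}
The lower bound is not caused by unbounded variables. The pseudo-solutions also satisfy $L\big((R^2-|v_j|_2^2)g^2\big)\ge0$, and likewise for $u_i$, for a finite $R$ depending on $n$, $Y$ and $z$. Nor is it caused by the factorization: substituting $B_{ij}=\inr{u_i,v_j}$ gives pseudo-solutions, of half the degree, for the formulation by vanishing minors. On the other hand, we do not prove a lower bound against all polynomial-time tests, and we do not claim that the proof of Theorem~\ref{thm:cert} can be written as a sum of squares of low degree.
\end{remark}

\subsection{Pairwise independent solutions}

We regard each column as a constraint on the rows it meets: the vectors $(u_i)_{i\in\Omega_j}$ must admit some $v_j$ that produces the observed values. On a sparse random structure, constraints that support a pairwise independent distribution are hard to refute by sums of squares \cite{BCK,KMOW}. The main step is to show that a column with about $r^2$ prescribed values supports such a distribution, with marginals that do not depend on the values.

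Let $\T=\R/2\pi\mathbb Z$, let $h\ge3$ be odd, and give $\mathcal L=\{1,\dots,h\}^2\times\T^2$ its uniform probability. For a \emph{label} $x=(c,c',\theta,\theta')\in\mathcal L$, put
\[
u(x)=\big(e_c\otimes(\cos\theta,\sin\theta),\ -e_{c'}\otimes(\cos\theta',\sin\theta')\big)\in\R^{4h},
\]
where $(e_c)$ is the canonical basis of $\R^h$.

\begin{proposition}
\label{prop:pairwise}
Let $k=h^2+1$, let $s_1,\dots,s_k$ be distinct real numbers, and let $y\in\R^k$. There exist pairwise independent uniform labels $x_1,\dots,x_k$ and a bounded random vector $(v,\alpha,\beta)\in\R^{4h}\times\R^2$ such that, almost surely,
\[
\inr{u(x_t),v}+\alpha+\beta s_t=y_t,\qquad t=1,\dots,k .
\]
\end{proposition}

Thus quadratically many linear equations, with pairwise independent coefficients and any right-hand side, can be solvable with probability one.

\begin{remark}
A second moment computation explains why the two parts of the paper meet at $r^2$. Suppose that $k$ pairwise independent unit vectors, each with $\E u_tu_t^\top=I_r/r$, always lie in a common hyperplane. Then $\norm{\sum_tu_tu_t^\top}_2^2$ is at least $k^2/(r-1)$ and has mean $k+k(k-1)/r$, so $k\le(r-1)^2$. The certificate rests on the same lift $u\mapsto uu^\top$, see Lemma~\ref{lem:blind}.
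\end{remark}

\section{Proofs}

\subsection{Proofs for Section~\ref{sec:upper}}

We put $\lambda=\norm W/p$ and $\ell=\mu r/n$, so that $(V2)$ reads $\lambda\ell\le1/110$. We may assume $\lambda>0$, since otherwise every entry is observed. The first lemma refines the coherence-reducing reweighting of \cite{Cohen} by keeping track of the leverage of the unweighted rows.

\begin{Lemma}
\label{lem:weights}
Let $F\subset\R^n$ be a subspace and let $\tau>0$. There are a set $S$ and a diagonal matrix $D$, with entries in $[0,1]$ and $D_{ii}=1$ for $i\notin S$, such that
\[
\max_i\ell_i(DF)\le\tau\qquad\text{and}\qquad\tau|S|+\sum_{i\notin S}\ell_i(DF)\le\dim F .
\]
\end{Lemma}

\begin{proof}
Let the columns of $G$ form a basis of $F$. For $\delta>0$, the function
\[
x\mapsto\log\det\big(\delta I+G^\top\diag(e^{-x_i})\,G\big)+\tau\sum_ix_i
\]
is coercive on $[0,\infty)^n$. Take a minimizer, and set $S_\delta=\{i:x_i>0\}$, $D_\delta=\diag(e^{-x_i/2})$ and
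\[
Q_\delta=D_\delta G(\delta I+G^\top D_\delta^2G)^{-1}G^\top D_\delta .
\]
The $i$-th partial derivative is $\tau-(Q_\delta)_{ii}$. Hence $(Q_\delta)_{ii}\le\tau$, with equality on $S_\delta$. Moreover $0\preceq Q_\delta\preceq I$, $\tr Q_\delta\le\dim F$, and $G^\top D_\delta(I-Q_\delta)D_\delta G\preceq\delta I$.

Let $\delta\to0$ along a sequence on which $S_\delta=S$ is constant, $D_\delta\to D$ and $Q_\delta\to Q$. The last inequality shows that $Q$ is the identity on $DF$, so $Q\succeq\Pi_{DF}$. Both claims follow from the bounds on the diagonal and on the trace of $Q$.
\end{proof}

Call column $j$ \emph{blind to} $F$ if some non-zero vector of $F$ vanishes on $\Omega_j$.

\begin{Lemma}
\label{lem:blind}
Suppose that the leverage scores of $F$ are at most $\tau$.
\begin{enumerate}
\item At most $\lambda^2\tau\dim F$ columns are blind to $F$.
\item If $(V1)$ holds and $\tau\ge\ell$, at most $16\lambda^2\tau\norm{\Pi_F-\Pi_U}_2^2$ columns are blind to $F$.
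\end{enumerate}
\end{Lemma}

\begin{proof}
Let $J$ be the set of blind columns. For $j\in J$, pick a unit vector $f_j\in F$ vanishing on $\Omega_j$, so that $\sum_iW_{ij}f_j(i)^2=-p$. For any vectors $a_i,b_i$, the identity $\inr{a_i,f_j}\inr{b_i,f_j}=\inr{a_i\otimes b_i,f_j\otimes f_j}$ gives
\begin{equation}
\label{eq:mix}
\Big|\sum_i\sum_{j\in J}W_{ij}\inr{a_i,f_j}\inr{b_i,f_j}\Big|
\le\norm W\Big(\sum_i|a_i|_2^2\,|b_i|_2^2\Big)^{1/2}|J|^{1/2}.
\end{equation}
With $a_i=b_i=\Pi_Fe_i$, we get $p|J|\le\norm W(\tau\dim F)^{1/2}|J|^{1/2}$, which is Point~1.

For Point~2, let $g_j=\Pi_Uf_j$. By $(V1)$, we have $\sum_iW_{ij}g_j(i)^2\ge-p/2$. Take $a_i=(\Pi_F-\Pi_U)e_i$ and $b_i=(\Pi_F+\Pi_U)e_i$. Then $\inr{a_i,f_j}\inr{b_i,f_j}=f_j(i)^2-g_j(i)^2$ and $|b_i|_2^2\le4\tau$. Thus~\eqref{eq:mix} yields
\[
\tfrac p2|J|\le2\sqrt\tau\,\norm W\,\norm{\Pi_F-\Pi_U}_2\,|J|^{1/2}.\qedhere
\]
\end{proof}

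A \emph{line} is a row or a column. Let $\cov(H)$ be the smallest number of lines that contain all the non-zero entries of $H$.

\begin{Lemma}
\label{lem:cover}
If $\po(H)=0$, then $\cov(H)\le2\lambda\rank H$.
\end{Lemma}

\begin{proof}
Apply Lemma~\ref{lem:weights} to $F=\im H$ with $\tau=1/\lambda$, so that $|S|\le\lambda\rank H$. Each non-zero column of $DH$ is blind to $DF$. By Lemma~\ref{lem:blind}, there are at most $\lambda\rank H$ such columns. Together with the rows of $S$, they cover $H$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:cert}}

The map $B\mapsto D_1BD_2$ preserves ranks and agreement on $\Omega$, so we may assume that the weights are the identity. Let $B$ have rank at most $r$ and agree with $A_0$ on $\Omega$. Put $H=B-A_0$, and suppose that $t=\cov(H)>0$. Choose sets of rows $I$ and of columns $J$ covering $H$, with $|I|+|J|=t$. We construct a smaller cover.

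We use twice the following fact:
\begin{equation}
\label{eq:delete}
\text{deleting $m$ lines of $A_0$ lowers its rank by at most $\ell m$.}
\end{equation}
Indeed, the vectors of $U$ supported on a set $S$ form a subspace of dimension at most $\sum_{i\in S}\ell_i(U)\le\ell|S|$. The same holds for $V$, and~\eqref{eq:delete} follows from Sylvester's rank inequality.

\medskip\noindent\emph{Step 1: the rows outside $I$.}
Let $E$ be the coordinate projection onto $I^c$, and let $F=EU+\im(EB)$. The matrices $EA_0$ and $EB$ have the same columns outside $J$. By~\eqref{eq:delete}, these columns span a space of dimension at least $r-\ell t$. Therefore
\[
\dim F\le r+\ell t .
\]
Apply Lemma~\ref{lem:weights} to $F$ with $\tau=17\ell$. Write $G=DF$ and $\Delta=DE=\diag(d_i)$. We have $0\le d_i\le1$, and $d_i=1$ outside $S\cup I$. The matrix $\Delta\Pi_U\Delta$ is a positive semidefinite contraction with range in $G$, so
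\begin{equation}
\label{eq:dom}
\Pi_G\succeq\Delta\Pi_U\Delta .
\end{equation}
In particular $\ell_i(G)\ge\ell_i(U)$ outside $S\cup I$, and Lemma~\ref{lem:weights} gives
\[
17\ell|S|+r-\ell(|S|+t)\le r+\ell t,\qquad\text{that is,}\qquad|S|\le t/8 .
\]
Next, by~\eqref{eq:dom} and the inequality $d_id_j\ge1-(1-d_i)-(1-d_j)$,
\[
\tr(\Pi_G\Pi_U)\ge\sum_{i,j}d_id_j(\Pi_U)_{ij}^2\ge r-2\sum_i(1-d_i)\ell_i(U)\ge r-\tfrac94\ell t .
\]
It follows that $\norm{\Pi_G-\Pi_U}_2^2=\dim G+r-2\tr(\Pi_G\Pi_U)\le\frac{11}2\ell t$. By Point~2 of Lemma~\ref{lem:blind}, the number of columns blind to $G$ is at most
\[
16\lambda^2\cdot17\ell\cdot\tfrac{11}2\ell t=1496(\lambda\ell)^2t\le t/8 .
\]
The columns of $DEH$ belong to $G$, and $\po(DEH)=0$. So $EH$ is covered by the rows of $S$ and the blind columns, which are at most $t/4$ lines.

\medskip\noindent\emph{Step 2: the block $I\times J$.}
By transposition, the part of $H$ in the columns outside $J$ is also covered by at most $t/4$ lines. Replace all these lines, at most $t/2$ in total, by zero in $A_0$, $B$ and $H$, and call the results $A'$, $B'$ and $H'$. Then $H'=B'-A'$ is supported on $I\times J$, and $A'$ and $B'$ have rank at most $r$.

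By~\eqref{eq:delete}, $A_0$ has a non-singular submatrix, possibly empty, of size at least $r-\frac32\ell t$ that avoids $I$, $J$ and the erased lines. The matrix $H'$ vanishes on every line that meets this submatrix. Hence its Schur complements in $A'$ and in $B'$ differ by a submatrix of $H'$ containing all the non-zero entries of $H'$. Each complement has rank at most $\frac32\ell t$, so $\rank H'\le3\ell t$. Since $\po(H')=0$, Lemma~\ref{lem:cover} gives
\[
\cov(H)\le t/2+\cov(H')\le t/2+6\lambda\ell t<t .
\]
This contradiction shows that $H=0$.\qed

\subsubsection{Proof of Theorem~\ref{thm:random}}

We use two standard bounds. First, if independent positive semidefinite matrices in dimension $d$ have norm at most $b$ and their sum has mean $pI$, then the sum dominates $\frac p2I$ with probability at least $1-d\exp(-p/(8b))$ \cite[Theorem~1.1]{Tropp}. Second, if $pn\ge\log n$, then
\begin{equation}
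\label{eq:norm}
\norm W\le C'\sqrt{pn}
\end{equation}
with probability at least $1-n^{-12}$, where $C'$ is an absolute constant \cite[Corollary~3.12 and Remark~3.13]{BvH}.

Apply the first bound on $U$ to $\sum_{i\in\Omega_j}\Pi_Ue_ie_i^\top\Pi_U$, with $b=\ell$, and likewise on $V$ for each row. Condition $(V1)$ fails with probability at most $2nr\exp(-pn/(8\mu r))$. By~\eqref{eq:norm}, $\lambda\ell\le C'\mu r/\sqrt{pn}$. Taking $C$ large enough proves the theorem.\qed

\subsubsection{Proof of Proposition~\ref{prop:generic}}

Let $T=\{Z:(I-\Pi_U)Z(I-\Pi_V)=0\}$ be the tangent space at $A_0$ to the rank $r$ matrices. Its dimension is $N=r(2n-r)$. For a fixed pattern, $\mathcal V=\{\po(B):\rank B\le r\}$ is semialgebraic of dimension at most $N$. By stratification \cite[Chapter~9]{BCR}, it is locally a smooth manifold of dimension $N$ outside a semialgebraic subset $\mathcal Z$ of smaller dimension. On the set of $A_0$ for which $\po$ is injective on $T$, the map $\po$ is an immersion, so the preimage of $\mathcal Z$ in this set is negligible. We discard these preimages for the finitely many patterns.

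Fix a remaining $A_0$. The projection $\Pi_T$ satisfies $\norm{\Pi_TZ}_2^2\le\norm{\Pi_UZ}_2^2+\norm{Z\Pi_V}_2^2$, so $\norm{\Pi_T(e_ie_j^\top)}_2^2\le2\ell$. By the two bounds of the previous proof, with the required probability, \eqref{eq:norm} holds, every row has at least $pn/2$ observations, and
\begin{equation}
\label{eq:tangent}
\norm{\po(Z)}_2^2\ge\tfrac p2\norm Z_2^2\qquad\text{for all }Z\in T .
\end{equation}
The tangent space of $\mathcal V$ at $\po(A_0)$ is then $\po(T)$.

Let $B$ be a completion of rank at most $r$. For $f\in\im B$, the line $t\mapsto\po(B+tfe_j^\top)$ stays in $\mathcal V$. Therefore $Z_j:=\po(fe_j^\top)$ belongs to $\po(T)$ for every $j$ and every $f\in U+\im B$. Suppose that this space contains a unit vector $f\perp U$. Writing $Z_j=\po(T_j)$ with $T_j\in T$, we have $\norm{Z_j}_2^2=\inr{\Pi_TZ_j,T_j}$, and~\eqref{eq:tangent} gives
\[
\norm{Z_j}_2^2\le\tfrac2p\norm{\Pi_TZ_j}_2^2\le\tfrac2p\big(\norm{\Pi_UZ_j}_2^2+\ell\norm{Z_j}_2^2\big).
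\]
Now $\sum_j\norm{Z_j}_2^2\ge pn/2$. Since $\Pi_Uf=0$,
\[
\sum_j\norm{\Pi_UZ_j}_2^2=\norm{\Pi_U\diag(f)W}_2^2\le\ell\norm W^2 .
\]
Hence $(1-2\ell/p)\,pn/2\le2C'^2\mu r$, which is false when $C$ is large. So $\im B\subset U$. Then $B-A_0\in T$, and~\eqref{eq:tangent} gives $B=A_0$.\qed

\subsection{Proofs for Section~\ref{sec:lower}}

All measures and densities on $\T$ refer to the uniform probability. Let $\T_\delta$ be the set of points at distance at least $\delta$ from $\{0,\pi\}$. The set $\Gamma=\T_{\pi/24}$ has measure $|\Gamma|=11/12$. The next lemma allows us to adjust the law of a difference without changing the laws of its two terms.

\begin{Lemma}
\label{lem:adjust}
Let $e$ be a bounded function on $\T$ with mean zero. There is a function $G$ on $\T^2$, vanishing outside $\Gamma^2$ and with zero integral in each variable, such that $\norm G_\infty\le3\norm e_\infty$ and $\int G(x,x-d)\,dx=e(d)$ for all $d$.
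\end{Lemma}

\begin{proof}
On $\Gamma^2$, let $G_e(x,x')$ be $e(x-x')$, minus its average over $x\in\Gamma$, minus its average over $x'\in\Gamma$, plus its average over $\Gamma^2$. Extend $G_e$ by zero. Since $e$ has mean zero, each of the three averages is at most $\norm e_\infty/11$ in absolute value. The operator $\mathcal Ke(d)=\int G_e(x,x-d)\,dx$ acts on bounded functions with mean zero, and
\[
\norm{\mathcal Ke-e}_\infty\le\big(\tfrac2{12}+\tfrac3{11}\big)\norm e_\infty\le\tfrac12\norm e_\infty .
\]
So $\mathcal K$ has an inverse of norm at most $2$. Take $G=G_{\mathcal K^{-1}e}$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:pairwise}}

\noindent\emph{Step 1: the discrete part of the labels.}
The integer $k$ is even. Split $\{1,\dots,k\}$ into $k/2$ \emph{couples} by a uniform perfect matching. Assign distinct cells of $\{1,\dots,h\}^2$ to the couples, uniformly at random, and let $(c_t,c'_t)$ be the cell of the couple containing $t$. Two given indices receive the same cell with probability $1/(k-1)=h^{-2}$. Otherwise they receive a uniform pair of distinct cells. The cells are therefore pairwise independent and uniform. From now on we condition on the matching and on the cells.

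\medskip\noindent\emph{Step 2: reduction to offsets.}
Let $\phi_c,\phi'_c$, for $1\le c\le h$, be independent and uniform on $\T$. We will construct random offsets $(\psi_t,\psi'_t)$, independent of these phases, and choose a constant $\varepsilon>0$. Set
\begin{gather*}
\theta_t=\phi_{c_t}+\psi_t,\qquad\theta'_t=\phi'_{c'_t}+\psi'_t,\\
v=\varepsilon^{-1}\big((\cos\phi_c,\sin\phi_c)_c,\ (\cos\phi'_c,\sin\phi'_c)_c\big).
\end{gather*}
The required equations become
\begin{equation}
\label{eq:offset}
\cos\psi_t-\cos\psi'_t=\varepsilon z_t,\qquad\text{where }z_t=y_t-\alpha-\beta s_t .
\end{equation}
Since the phases are independent and uniform, each vector $(\theta_t,\theta'_t,\theta_{t'},\theta'_{t'})$ with $t\ne t'$ is uniform on $\T^4$ as soon as the following holds.
\begin{itemize}
\item[(a)] If $\{t,t'\}$ is a couple, $(\psi_t-\psi_{t'},\ \psi'_t-\psi'_{t'})$ is uniform on $\T^2$.
\item[(b)] If $t$ and $t'$ are in different couples, $\psi_t-\psi_{t'}$ is uniform when $c_t=c_{t'}$, and $\psi'_t-\psi'_{t'}$ is uniform when $c'_t=c'_{t'}$.
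\end{itemize}
The two cases in (b) never occur together, because the cells are distinct.

\medskip\noindent\emph{Step 3: the equations and condition \textup{(a)}.}
Give each couple $t<t'$ a parameter $(a,b)\in\T^2$, and put
\[
(\psi_t,\psi'_t)=(a+\xi,\,-a+\xi'),\qquad(\psi_{t'},\psi'_{t'})=(b+\xi,\,b+\xi').
\]
Whatever $\xi$ and $\xi'$ are, the differences in (a) equal $(a-b,-a-b)$. This is a surjective endomorphism of $\T^2$, so (a) holds if $(a,b)$ is uniform.

At $\xi=\xi'=0$, the two left-hand sides of~\eqref{eq:offset} vanish, and their Jacobian determinant with respect to $(\xi,\xi')$ is $-2\sin a\sin b$. Fix $0<\delta<\pi/24$ and the values $z_t,z_{t'}$. By the implicit function theorem, for small $\varepsilon$ both equations have a solution $(\xi,\xi')$ that is a smooth function of $(a,b)\in\T_\delta^2$, with $C^1$ norm $O(\varepsilon)$.

The other parameters form a set of measure $\eta=1-|\T_\delta|^2$, and we treat them with $(\alpha,\beta)$. We choose $\delta$ so that $k^3\eta$ is below a small absolute constant. Draw at most one \emph{exceptional} couple, each couple having probability $\eta$. Let $\mathcal N$ be the event that there is none; its probability is $1-k\eta/2$. Given this draw, choose the parameters independently: uniform on $\T^2\setminus\T_\delta^2$ for the exceptional couple, and uniform on $\T_\delta^2$ for the others. Each parameter is then uniform on $\T^2$, so (a) holds.

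On $\mathcal N$, take $\alpha=\beta=0$. Otherwise, choose $\alpha,\beta$ so that $z_t=z_{t'}=0$ on the exceptional couple, which is possible since $s_t\ne s_{t'}$, and take $\xi=\xi'=0$ for this couple. For all other couples, use the solution found above. Only finitely many vectors $z$ occur, so one small $\varepsilon$ serves in all cases. Now~\eqref{eq:offset} always holds.

\medskip\noindent\emph{Step 4: condition \textup{(b)}.}
For a non-exceptional couple, the maps $(a,b)\mapsto(\psi_t,\psi_{t'})$ and $(a,b)\mapsto(\psi'_t,\psi'_{t'})$ are $C^1$-close to $(a,b)$ and $(-a,b)$ on the four disjoint squares that form $\T_\delta^2$. For small $\varepsilon$, they are injective, their Jacobians are close to $\pm1$, and their images contain $\Gamma^2$. Given the draw of the exceptional couple, each of these two pairs of offsets therefore has a density $F$ with
\begin{equation}
\label{eq:density}
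F\le1+2\eta\ \text{ on }\T^2,\qquad F\ge\tfrac12\ \text{ on }\Gamma^2 .
\end{equation}

Consider two couples whose cells share a coordinate. Let $X=(X_1,X_2)$ and $X'=(X'_1,X'_2)$ be their offsets in that coordinate, and let $f_{lm}$ be the density of $X_l-X'_m$, for $l,m\in\{1,2\}$. Given the draw of the exceptional couple, $X$ and $X'$ are independent and at least one of them satisfies~\eqref{eq:density}. So $f_{lm}\le1+2\eta$. The convolution of two probability densities bounded by $1+2\eta$ is at least $1-4\eta^2$. Using only the event $\mathcal N$, we get $f_{lm}\ge(1-k\eta/2)(1-4\eta^2)$. Thus
\[
\norm{1-f_{lm}}_\infty\le k\eta .
\]
Let $G_{lm}$ be given by Lemma~\ref{lem:adjust} for $e=(1-f_{lm})/\mathbb P(\mathcal N)$. With $F,F'$ the densities of $X,X'$ given $\mathcal N$, define
\[
g=\frac{\mathbf 1_{\Gamma^4}(X,X')}{|\Gamma|^2F(X)F'(X')}\sum_{l,m}G_{lm}(X_l,X'_m).
\]
This is a function of the parameters of the two couples, and $\norm g_\infty\le Ck\eta$. Given $\mathcal N$, its average over either parameter is zero.

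We now multiply the conditional law of the parameters given $\mathcal N$ by $1+\sum g$, where the sum runs over the unordered pairs of couples whose cells share a coordinate. This factor has mean one, and it is positive because $k^3\eta$ is small. The law of each single parameter is unchanged, so (a) still holds, and so does~\eqref{eq:offset}. The joint law of two parameters is affected only by their own function $g$. Integrating out the two other offsets, we see that the density of $(X_l,X'_m)$ increases by exactly $\mathbb P(\mathcal N)G_{lm}$. The density of $X_l-X'_m$ becomes $f_{lm}+(1-f_{lm})=1$, which is (b).

The angles are thus pairwise independent and uniform, conditionally on the matching and the cells. With Step~1, this proves the proposition.\qed

\subsubsection{Proof of Theorem~\ref{thm:sos}}

We use the main theorem of Kothari, Mori, O'Donnell and Witmer \cite[Section~2]{KMOW}, with their parameters $\tau=3$ and $\zeta=1/2$. It is important here that the degree does not depend on the size of the alphabet.

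\begin{Lemma}[\cite{KMOW}]
\label{lem:kmow}
Consider $n$ variables taking values in a finite alphabet, and constraints on sets of between $3$ and $k$ variables. Let each constraint $j$ carry a distribution $\nu_j$ on assignments to its variables, whose marginals on pairs are uniform. Let $2k\le S\le n/2$. Suppose that every edge-induced subgraph of the incidence graph with $c\le2S$ constraints, each of degree at least $3$, with $w$ variables and $e$ edges, satisfies $e-w\le5c/4$. Then there is a pseudo-expectation $\widetilde\E$ of degree $S/6$ under which the variables of each constraint $j$ lie in the support of $\nu_j$.
\end{Lemma}

Here $\widetilde\E$ is a linear form on the span of the functions of at most $S/6$ variables. It satisfies $\widetilde\E1=1$, and $\widetilde\E g^2\ge0$ for $g$ in the span of the functions of at most $S/12$ variables. In particular, on the functions of any fixed set of at most $S/12$ variables, it is a true expectation.

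\medskip\noindent\emph{Step 1: the pattern.}
Let $h$ be the largest odd integer with $4h+2\le r-1$, and let $k=h^2+1$. For large $n$ we have $r^2/17\le k\le r^2-1$. Embed $\Omega$ in a random pattern $\bar\Omega$ of rate $r^2/(20n)$, and extend $Y$ arbitrarily. Since $r\ge\log n$, Chernoff's inequality shows that $3\le|\bar\Omega_j|\le k$ for all $j$, with probability tending to one. Condition on these sizes. The sets $\bar\Omega_j$ are then independent and uniform.

The rows are our variables and the columns our constraints. Put $S=\lfloor c_1n/k^{10}\rfloor$ with $c_1$ small. As $r\le n^{1/25}$, we have $2k\le S$ for large $n$. Reveal the at most $ck$ elements of $c\le2S$ given columns one at a time. Each falls in a row already seen with conditional probability at most $2ck/n$. A subgraph on these columns with $e-w>5c/4$ requires at least $m=\lceil5c/4\rceil$ such repetitions. The hypothesis of Lemma~\ref{lem:kmow} therefore fails with probability at most
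\[
\sum_{c=1}^{2S}\binom nc\binom{ck}m\Big(\frac{2ck}n\Big)^m
\le\sum_{c=1}^{2S}\Big(\frac{Ck^{10}c}n\Big)^{c/4}.
\]
For small $c_1$, the $c$-th term is at most $2^{-c}$, and each term tends to zero. So the sum tends to zero. We fix a pattern satisfying the hypothesis; this event does not depend on $Y$.

\medskip\noindent\emph{Step 2: approximate pseudo-solutions.}
For each column $j$, apply Proposition~\ref{prop:pairwise} with $s_i=i/n$ and $y_i=Y_{ij}$ for $i\in\bar\Omega_j$, adding dummy indices to reach $k$ and discarding them afterwards. Cut $\T$ into $q$ equal arcs. This partitions $\mathcal L$ into $h^2q^2$ boxes of equal measure, which form our alphabet. Let $\nu_j$ be the law of the boxes containing the labels $(x_i)_{i\in\bar\Omega_j}$. Its marginals on pairs are uniform, so Lemma~\ref{lem:kmow} provides a pseudo-expectation $\widetilde\E_q$.

Given an assignment $\omega=(\omega_1,\dots,\omega_n)$ of boxes, define
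\[
u_i(\omega)=\big(u(\text{center of }\omega_i),\ 1,\ i/n\big)\in\R^{4h+2}.
\]
For each point in the support of $\nu_j$, fix one outcome of Proposition~\ref{prop:pairwise} that satisfies the equations and whose labels lie in these boxes. Let $v_j(\omega)$ be the vector $(v,\alpha,\beta)$ attached in this way to $(\omega_i)_{i\in\bar\Omega_j}$, and let $v_j(\omega)=0$ outside the support. Pad all the vectors with zeros up to dimension $r-1$. They are bounded uniformly in $q$, and on the support of $\nu_j$,
\begin{equation}
\label{eq:approx}
\inr{u_i(\omega),v_j(\omega)}-Y_{ij}=O(1/q),\qquad i\in\bar\Omega_j .
\end{equation}
For Point~2, append one more coordinate. It equals $1$ in $u_{i_0}$, equals $z-\inr{u_{i_0}(\omega),v_{j_0}(\omega)}$ in $v_{j_0}$, and is zero in all the other vectors. The additional equation then holds identically, and the equations on $\Omega$ are unaffected.

In both cases, each vector depends on at most $k+1$ of the $\omega_i$. Let $D=\lfloor n/r^{23}\rfloor$. For large $n$,
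\[
(k+1)D\le n/r^{21}\le S/12 .
\]
So $L_q(g)=\widetilde\E_q\big[g(u(\omega),v(\omega))\big]$ is defined for $\deg g\le D$. It satisfies $L_q(1)=1$ and is non-negative on squares.

\medskip\noindent\emph{Step 3: passing to the limit.}
Keep $n$ and the data fixed. On each monomial of degree at most $D$, the form $L_q$ is a true expectation, and is therefore bounded uniformly in $q$. For the same reason, \eqref{eq:approx} gives
\[
L_q\big((\inr{u_i,v_j}-Y_{ij})\,g\big)=O(1/q)
\]
for $(i,j)\in\Omega$ and every monomial $g$ of degree at most $D-2$. The forms $L_q$ lie in a finite-dimensional space, so a subsequence converges as $q\to\infty$. Its limit is a pseudo-solution of degree $D$.

Finally, let $R$ bound the norms of all the vectors. Then $R^2-|v_j(\omega)|_2^2$ is the square of a function of at most $k+1$ variables, and the same is true for $u_i$. This gives the inequalities of Remark~\ref{rem:bounded} for each $L_q$, hence for the limit.\qed

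\end{document}
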